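# RANK DEFICIENCY AND THE OPTIMAL STABILITY OF NONLINEAR LEAST SQUARES SOLVERS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares problems whose $N$ parameters act through a map $B:\mathbb R^N\to\mathbb R^k$. On all of $\mathbb R^N$, the Jacobian of $B$ is Lipschitz continuous and its $k$ singular values lie in an interval $[\sigma,\kappa\sigma]$. We bound the smallest Lipschitz constant of a map that assigns a solution to every datum in a ball, in terms of the Kantorovich number $h$ of the ball. The classical bound is exponential in $h$. We prove that for fixed $N$ and $\kappa$ the optimal constant grows at most polynomially. For rank deficiency $N-k=1$ it is $O(h^k)$, and for $k\ge2$ no smaller exponent is valid for all $\kappa$. For deficiency two there is still an exponent that does not depend on $\kappa$. For deficiency three or more, and $k\ge3$, there is no such exponent.

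**Key words.** nonlinear least squares, rank deficiency, subset selection, Lipschitz right inverse, Whitehead link

**AMS subject classifications.** 65H10, 65H20, 65F35, 58C15, 57K10

## 1. Introduction.

A rank-deficient least squares problem has a manifold of solutions, and a solver has to pick one of them. This paper asks how stably the choice can be made. We show that when all Jacobians are uniformly well conditioned, the answer depends on the number of redundant parameters, with a threshold between two and three.

The question comes from Ipsen, Kelley, and Pope [12], who compare two ways of making the choice: the truncated singular value decomposition (SVD), and subset selection, which freezes the redundant parameters. Their perturbation bounds concern a single Levenberg–Marquardt step. We study the map from the data to the final answer, and we optimize over all deterministic methods.

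### 1.1. The problem.

As in [12], we minimize $\|R(p)\|$, where $R(p)=\tilde R(B(p))$, the map $B:\mathbb R^N\to\mathbb R^k$ has a Jacobian of rank $k$, and $\|\tilde R\|$ has a unique minimizer $b$. Norms are Euclidean. The solutions form the manifold
$$\mathcal Z_b=\{p \mid B(p)=b\}.$$
Its dimension $N-k$ is the *deficiency*. Determining $b$ is a full-rank problem, so we regard $b$ as the datum. For instance, if $R(p)=VB(p)-d$ and $V$ has orthonormal columns, then $b=V^Td$.

Suppose that the singular values of $B'$ lie in $[\sigma,\kappa\sigma]$, that $B'$ has Lipschitz constant $\gamma$, and that $b$ ranges over a ball of radius $\rho$. The Kantorovich number is $h=\gamma\rho/\sigma^2$. After scaling $p$ and $b$ we have $\sigma=\rho=1$.

*Assumption* 1.1. There are $\kappa\ge1$ and $h\ge1$ such that for all $p,q\in\mathbb R^N$,
$$1\le\sigma_k(B'(p))\le\sigma_1(B'(p))\le\kappa,\qquad \|B'(p)-B'(q)\|\le h\|p-q\|.$$

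Let $\mathcal D$ be the closed unit ball of $\mathbb R^k$. A *solution map* is a map $P:\mathcal D\to\mathbb R^N$ with $B(P(b))=b$. Define
$$\Lambda(B)=\inf_P\operatorname{Lip}(P),\qquad \Lambda(N,k,\kappa,h)=\sup_B\Lambda(B),$$
where $B$ ranges over the maps that satisfy Assumption 1.1.

Every linearized problem has a solution map with Lipschitz constant at most one. The same holds for the nonlinear problem if $k=N$, by Hadamard's global inverse function theorem, and if $k=1$, by following a gradient line. Our result concerns the cases in between.

**THEOREM 1.1.** *The following bounds for $\Lambda=\Lambda(N,k,\kappa,h)$ hold for all $h\ge1$. The constants $C$ depend only on $N$ and $\kappa$.*

1. *There is $a=a(N,\kappa)$ such that $\Lambda\le Ch^a$.*
2. *If $N-k=1$, then $\Lambda\le Ch^k$.*
3. *If $N-k=2$, then $\Lambda\le Ch^{4kN}$.*
4. *If $2\le k<N$, then for every $\eta>0$ there are $\kappa$ and $c>0$, independent of $h$, such that $\Lambda\ge ch^{k-\eta}$.*
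5. *If $k\ge3$ and $N-k\ge3$, then for every $a$ there are $\kappa$ and $c>0$, independent of $h$, such that $\Lambda\ge ch^a$.*

Thus the growth exponent $\limsup_{h\to\infty}\log\Lambda/\log h$ is always finite. For $k\ge3$ its supremum over $\kappa$ is as follows.

| Deficiency $N-k$ | $0$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|---|
| Supremum of the exponent | $0$ | $k$ | between $k$ and $4kN$ | $\infty$ |

We do not determine the exact value for deficiency two, nor whether the supremum is finite for $k=2$ and $N\ge5$. The upper bounds assert that stable solution maps exist and make no claim about their cost. The values of $\kappa$ in the lower bounds are not explicit.

Continuous solution maps are known to exist in much greater generality. They follow from fibration theorems [15], and they have been constructed for nonsmooth equations by Arutyunov, Izmailov, and Zhukovskiy [2] and locally in Banach spaces by Ekeland and Séré [6]. Condition numbers for constant-rank problems [5] describe the first-order behavior at one solution. The only general bound on $\Lambda$ that we know of in the literature is the exponential one obtained from path lifting and Gronwall's inequality; see section 2.1.

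Our proofs borrow several ideas.

- Section 3.1 uses repeated subdivision and filling, as in the theory of Hölder extensions [14].
- Section 3.2 is modeled on Geroch's volume time function [9].
- Section 4.1 uses self-similar insertion in the manner of Whitney [19] and Kaufman [13].
- Section 4.2 adapts the spaces of Semmes [16] and Heinonen and Wu [10], and intersection counts of the kind used by Freedman and Skora [8].

### 1.2. Overview.

Section 2 collects properties of the Gauss–Newton flow and shows that $\Lambda(B)$ also limits inexact solvers. We prove the upper bounds in section 3 and the lower bounds in section 4. Section 5 gives an example where the flow based on the truncated SVD is exponentially sensitive and subset selection is stable.

## 2. Exact and inexact solution maps.

Section 2.1 shows how to remove a small residual, and section 2.2 applies this to inexact solvers.

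In sections 2 and 3, Assumption 1.1 holds, and $C,c$ denote positive constants that depend only on $N$ and $\kappa$. We write $K_r$ for the closed ball of radius $r$ about the origin of $\mathbb R^N$. The *residual* of a map $P$ is $\sup_b\|B(P(b))-b\|$.

By Kirszbraun's theorem [7, 2.10.43], a Lipschitz map from a subset of one Euclidean space into another extends with the same constant. Projecting onto a ball preserves a bound on its norm as well.

### 2.1. The Gauss–Newton flow.

Define $\Gamma(p,b)=x(1)$, where
$$\dot x=B'(x)^\dagger\,(b-B(p)),\qquad x(0)=p. \tag{2.1}$$
Up to a change of time, this is the Gauss–Newton flow $\dot x=-B'(x)^\dagger(B(x)-b)$.

**LEMMA 2.1.** *The map $\Gamma$ is continuous and has the following properties.*

(a) *$\Gamma(p,b)\in\mathcal Z_b$ and $\|\Gamma(p,b)-p\|\le\|b-B(p)\|$. Hence $\Gamma(\cdot,b)$ retracts $\mathbb R^N$ onto $\mathcal Z_b$.*

(b) *$\Gamma(\cdot,b')$ maps $\mathcal Z_b$ homeomorphically onto $\mathcal Z_{b'}$.*

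(c) *$\Gamma$ is $C$-Lipschitz on the set where $\|b-B(p)\|\le1/h$.*

*Proof.* The matrix $B'(x)^\dagger$ has norm at most one and is $2h$-Lipschitz in $x$ [18]. Hence (2.1) has a unique solution, which depends continuously on $(p,b)$. Along it, $\frac{d}{dt}B(x)=b-B(p)$. This gives (a), and reversing time gives (b).

Two solutions $x,x'$ with $r=b-B(p)$ and $r'=b'-B(p')$ satisfy
$$\|\dot x-\dot x'\|\le2h\|r\|\,\|x-x'\|+\|r-r'\|. \tag{2.2}$$
Gronwall's inequality gives (c). □

By (a), $B$ is onto. In the upper bounds we therefore translate $p$ so that $B(0)=0$. Then $\Gamma(0,\cdot)$ is a solution map, and (2.2) yields the classical bound $\Lambda(B)\le e^{2h}$.

### 2.2. Inexact solvers.

A computed solution is neither exact nor continuous in the data. The next lemma shows that an accurate solver cannot exploit this to escape our lower bounds.

**LEMMA 2.2.** *Let $L\ge1$ and $0<\epsilon\le1/(4\kappa h)$. Suppose that $\tilde P:\mathcal D\to\mathbb R^N$ has residual at most $\epsilon$, and that $\|\tilde P(b)-\tilde P(b')\|\le L\|b-b'\|+\epsilon$ for all $b,b'$. Then $\Lambda(B)\le CL$.*

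*Proof.* On a maximal $(\epsilon/L)$-separated subset of $\mathcal D$, the map $\tilde P$ is $2L$-Lipschitz. A $2L$-Lipschitz extension $P_1$ from this subset has residual at most $2\kappa\epsilon+2\epsilon\le1/h$. By Lemma 2.1(c), $b\mapsto\Gamma(P_1(b),b)$ is a $CL$-Lipschitz solution map. □

## 3. Stable solution maps exist.

Section 3.1 proves polynomial growth for every deficiency. Sections 3.2 and 3.3 remove $\kappa$ from the exponent for deficiencies one and two.

### 3.1. The growth is polynomial.

We show that the residual can be halved at the price of a fixed factor in the Lipschitz constant. The factor comes from the following lemma, in which $h$ plays no role.

**LEMMA 3.1.** *For $L\ge1$ and $\epsilon>0$ there is $L'=L'(N,\kappa,L,\epsilon)$ with the following property. Let $B$ satisfy Assumption 1.1 with any $h$, let $Q=[0,1]^j$ with $1\le j\le k$, and let $\beta:Q\to\mathbb R^k$ be $1$-Lipschitz. Then every $L$-Lipschitz $f:\partial Q\to\mathbb R^N$ with $\|B\circ f-\beta\|\le\epsilon$ has an $L'$-Lipschitz extension to $Q$ with $\|B\circ f-\beta\|\le2\epsilon$.*

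*Proof.* Otherwise there are triples $(B_n,\beta_n,f_n)$, with the same $j$ and $k$, that have no such $n$-Lipschitz extension. After translations, $f_n(0)=0$ and $B_n(0)=0$. By the Arzelà–Ascoli theorem we may assume that all three sequences converge uniformly on compact sets.

Extend $f_n$ to an $L$-Lipschitz map $\tilde f_n$ on $Q$. With $\Pi$ the projection onto the ball of radius $\epsilon$ about $0\in\mathbb R^k$, and $\Gamma_n$ the flow map of $B_n$, put
$$F_n=\Gamma_n\bigl(\tilde f_n,\ \beta_n+\Pi(B_n\circ\tilde f_n-\beta_n)\bigr).$$
This is a continuous extension of $f_n$ with $\|B_n\circ F_n-\beta_n\|\le\epsilon$. By Lemma 2.1(a), all $F_n$ take values in one ball $K_r$.

Let $\eta=\epsilon/(2+3\kappa)$. Fix $m$ so that for $n\ge m$ the differences $f_n-f_m$, $\beta_n-\beta_m$, and $(B_n-B_m)|_{K_r}$ are bounded by $\eta$. Choose a Lipschitz map $F$ within $\eta$ of $F_m$. Extend $f_n-F$ from $\partial Q$ to a map $e_n$ with
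$$\|e_n\|\le2\eta,\qquad \operatorname{Lip}(e_n)\le L+\operatorname{Lip}(F).$$
Then $F+e_n$ extends $f_n$ and lies within $3\eta$ of $F_m$, so
$$\|B_n\circ(F+e_n)-\beta_n\|\le3\kappa\eta+2\eta+\epsilon=2\epsilon.$$
Its Lipschitz constant is bounded independently of $n$, which is a contradiction. □

**THEOREM 3.2.** *There is $a=a(N,\kappa)$ such that $\Lambda(B)\le Ch^a$.*

*Proof.* Let $P:[-1,1]^k\to\mathbb R^N$ be $L$-Lipschitz with residual at most $r$, where $L\ge1$ and $r\le\sqrt k$. Divide the domain into congruent cubes of side $s\in[r/(2kL),\,r/(kL)]$. At each vertex $b$ set $P_+(b)=\Gamma(P(b),b)$. Values at adjacent vertices differ by at most $3r$.

Rescale each face to a unit cube, and replace $B$ by $B(r\,\cdot)/r$, which has the same singular value bounds. The target $\beta=b/r$ is then $1$-Lipschitz. Apply Lemma 3.1 to $P_+/r$ on the faces of dimension $j=1,\dots,k$ in turn, with $\epsilon=2^{j-k-2}$. For $j\ge2$ we use the fact that a map which is $L'$-Lipschitz on each facet of a $j$-cube is $CL'$-Lipschitz on its boundary.

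The resulting map $P_+$ has residual at most $r/2$. Its Lipschitz constant is at most $Cr/s\le C_1L$, where $C_1=C_1(N,\kappa)\ge2$.

Start from $P=0$, $L=1$, and $r=\sqrt k$. After $\lceil\log_2(\sqrt k\,h)\rceil$ repetitions the residual is at most $1/h$. Lemma 2.1(c) completes the proof, with $a=\log_2C_1$. □

### 3.2. Deficiency one.

With one redundant parameter, subset selection appends an equation $p_j=\text{const}$. We append a nonlinear equation instead.

**THEOREM 3.3.** *Let $N=k+1$. There is a $C$-Lipschitz function $F:\mathbb R^N\to\mathbb R$ such that for each $b\in\mathcal D$ the system*
$$B(p)=b,\qquad F(p)=0$$
*has exactly one solution $P(b)$, and $\operatorname{Lip}(P)\le Ch^k$.*

*Proof. The solution curves.* Let $v(p)$ be the unit null vector of $B'(p)$ for which $\det\begin{pmatrix}B'(p)\\ v(p)^T\end{pmatrix}>0$. Write $p_s$ for the point reached from $p$ by the flow of $v$ in time $s$. By Lemma 2.1(a), $\mathcal Z_b$ is a contractible one-dimensional manifold, and it is closed in $\mathbb R^N$. Hence it is a single orbit, which tends to infinity in both directions. We order it by $s$.

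Consider $\Xi(q)=(B(q),v(p)^Tq)$ on the ball $\|q-p\|\le1/(2h)$. The singular values of $\Xi'(p)$ are at least one, and $\|\Xi'(q)-\Xi'(p)\|\le1/2$. Therefore $\Xi$ is injective on the ball. Applying $\Xi'(q)$ to $v(q)$ and using continuity gives $v(p)^Tv(q)\ge1/2$. It follows that
$$B(z)=B(p),\ \ \|z-p\|\le\tfrac1{4h}\quad\Longrightarrow\quad z=p_s\ \text{ with }\ |s|\le2\|z-p\|. \tag{3.1}$$
The component of $v(q)$ orthogonal to $v(p)$ has norm at most $\|B'(p)v(q)\|\le h\|q-p\|$. So on the same ball,
$$\|v(q)-v(p)\|\le2h\|q-p\|. \tag{3.2}$$

By (3.1) and continuity of the flow, the order of two distinct points on a common orbit is locally constant. Two distinct points never meet while they are transported by (2.1). Hence the homeomorphisms in Lemma 2.1(b) preserve order.

If $y$ lies between $x$ and $z$ on $\mathcal Z_b$, then
$$\|y-x\|\le(1+\kappa)\|z-x\|. \tag{3.3}$$
Indeed, $\Gamma(\cdot,b)$ moves each point of the segment $[x,z]$ by at most $\kappa\|z-x\|$. The image of the segment is connected and contains $x$ and $z$, so it contains $y$.

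*The function $F$.* Define
$$d_\pm(p,q)=\min_{\pm s\ge0}\|p_s-q\|.$$
As $p$ moves forward along its orbit, $d_+$ does not decrease and $d_-$ does not increase. Applying (3.3) to the two minimizers, between which $p$ lies, gives
$$d_+(p,q)+d_-(p,q)\ge\|p-q\|/(2+\kappa). \tag{3.4}$$

Both $d_\pm$ are $C$-Lipschitz in $p$. To see this, let $\tilde p=\Gamma(p,B(p'))$. The half-orbits at $p$ are carried onto those at $\tilde p$ by a map that moves points by at most $\kappa\|p-p'\|$. By (3.3), the half-orbits at $\tilde p$ and $p'$ are within Hausdorff distance $(1+\kappa)^2\|p-p'\|$.

Put $r_0=3(2+\kappa)$ and $r_1=r_0+(1+\kappa)(2r_0+2)$, and define
$$w=\frac{d_+}{d_++d_-},\qquad F(p)=d_+(p,0)-d_-(p,0)+\frac1{\operatorname{vol}K_{r_1+1}}\int_{K_{r_1+1}}w(p,q)\,dq.$$
Both $w(\cdot,q)$ and $F$ are nondecreasing along orbits. By (3.4),
$$|w(p,q)-w(p',q)|\le C\,\frac{\|p-p'\|}{\|p-q\|}.$$
Since $N\ge2$, the singularity is integrable, and $F$ is $C$-Lipschitz.

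*Growth along orbits.* Let $\|p\|\le r_1$ and $r=1/(200h)$. We claim that
$$F(p_t)-F(p)\ge ch^{-k}t,\qquad0\le t\le r. \tag{3.5}$$
Choose a unit vector $u\perp v(p)$, and let $q$ lie within $r/10$ of $p-rv(p)+ru$. Then $\|q-p\|\le2r$ and $d_\pm(p_t,q)\le3r$. By (3.1), the minimum defining $d_+(p_t,q)$ is attained at some $p_s$ with $t\le s\le10r$.

For $0\le s\le10r$, (3.2) gives $\|v(p_s)-v(p)\|\le0.1$. Therefore
$$(p_s-q)^Tv(p_s)\ge(p-q)^Tv(p_s)\ge0.9r-0.2r\ge r/2,\qquad\|p_s-q\|\le12r.$$
So $\|p_s-q\|$ increases at rate at least $1/24$, and $d_+(p_t,q)\ge d_+(p,q)+t/24$. Moreover,
$$d_-(p,q)\ge\frac{\|B(q)-B(p)\|}{\kappa}\ge\frac{0.9r-2hr^2}{\kappa}\ge\frac r{2\kappa}.$$
Together these give
$$w(p_t,q)-w(p,q)\ge\frac{(t/24)\,d_-(p,q)}{36r^2}\ge\frac{ct}r.$$
The points $q$ under consideration fill a ball of volume $cr^N$ inside $K_{r_1+1}$, and $N-1=k$. This proves (3.5).

*The solution map.* For $b\in\mathcal D$ and $p\in\mathcal Z_b$, the smaller of $d_\pm(p,0)$ equals $\operatorname{dist}(0,\mathcal Z_b)\le1$. By (3.4),
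$$|d_+(p,0)-d_-(p,0)|\ge\|p\|/(2+\kappa)-2.$$
Thus $F$ runs from $-\infty$ to $\infty$ along $\mathcal Z_b$, and its zeros there lie in $K_{r_0}$. By (3.5) there is exactly one zero $P(b)$.

Let $b'\in\mathcal D$ and $\tilde p=\Gamma(P(b),b')$. Then $\|\tilde p-P(b)\|\le\|b-b'\|$, so $|F(\tilde p)|\le C\|b-b'\|$. By (3.3), the arc from $\tilde p$ to $P(b')$ lies in $K_{r_1}$. By (3.5), its length is at most $Ch^k\|b-b'\|$. □

### 3.3. Deficiency two.

The solution manifolds are now topological planes, and their bounded parts can be flattened with polynomial distortion. We use two known results.

(F1) A simple plane graph with $n\ge3$ vertices has a straight-line drawing, with the same faces and outer face, whose vertices are integer points of $[0,2n]^2$ [4].

(F2) A finite, simply connected complex of straight triangles in $\mathbb R^2$ is a CAT(0) space in its path metric [3, Chapter II.5]. Consequently, coning along geodesics extends an $L$-Lipschitz map from the boundary of a $j$-cube into the complex to a $C(j)L$-Lipschitz map of the cube.

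**THEOREM 3.4.** *If $N=k+2$, then $\Lambda(B)\le Ch^{4kN}$.*

*Proof.* Let $\delta=c_0/h$, with $c_0=c_0(N,\kappa)$ small. Triangulate $\mathbb R^N$ by the congruent Freudenthal simplices of diameter $\delta$, and let $\tilde B$ be the piecewise linear interpolant of $B$. On each simplex,
$$\|\tilde B'-B'\|\le Ch\delta\le\tfrac14,\qquad\|\tilde B-B\|\le\delta.$$

Divide $[-1,1]^k$ into congruent cubes with diameter in $[\delta/2,\delta]$. Set $P(b)=\Gamma(0,b)$ at the vertices. We extend $P$, as an exact solution map, over the faces in order of dimension.

Let $Q$ be a $j$-face with center $b_0$, and suppose that $P(\partial Q)\subset K_r$. If $j\ge2$, suppose also that $P$ is $L$-Lipschitz on $\partial Q$, with $L\ge1$. The radius $r$, and the radii derived from it below, depend only on $N$ and $\kappa$.

*A polyhedral solution manifold.* Let $\|\tilde b-b_0\|\le\delta$, and put
$$\tilde{\mathcal Z}=\tilde B^{-1}(\tilde b),\qquad\mathcal V=\{p\mid\|B(p)-b_0\|\le2\delta\}\supset\tilde{\mathcal Z}.$$
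For $p\in\mathcal V$, the map
$$u\mapsto u-\tilde B\bigl(p+B'(p)^\dagger u\bigr)+\tilde b$$
is a $\frac12$-contraction of the ball $\|u\|\le8\delta$ into itself, and it is $C$-Lipschitz in $p$. With $u(p)$ its fixed point, $\xi_0(p)=p+B'(p)^\dagger u(p)$ is a $C$-Lipschitz retraction of $\mathcal V$ onto $\tilde{\mathcal Z}$. It moves points by at most $8\delta\le1$.

Let $\Pi$ be the projection onto the ball of radius $2\delta$ about $b_0$. Then $\xi(p)=\xi_0(\Gamma(p,\Pi B(p)))$ retracts $\mathbb R^N$ onto $\tilde{\mathcal Z}$, and $\|\xi(p)\|\le C(1+\|p\|)$. Choose radii $r_1\le r_2$, independent of $\tilde b$, with
$$\xi(K_{r+1})\subset K_{r_1-1},\qquad\xi(K_{r_1})\subset K_{r_2}.$$

We now choose $\tilde b$. At most $Ch^N$ simplices meet $K_{r_2}$. The $\epsilon$-neighborhood of the $\tilde B$-image of a $(k-1)$-face has volume at most $C\delta^{k-1}\epsilon$. Hence we can take $\tilde b$ at distance at least
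$$\epsilon=c\delta h^{-N}$$
from the images of the $(k-1)$-faces of these simplices, and outside the images of all other $(k-1)$-faces.

Such a $\tilde b$ is a regular value of $\tilde B$. Therefore $\tilde{\mathcal Z}$ is a surface without boundary, made of convex polygons whose vertices lie in $k$-faces and whose edges lie in facets [1, Chapter 15]. As a retract of $\mathbb R^N$ it is contractible, hence homeomorphic to $\mathbb R^2$.

In a simplex that meets $K_{r_2}$, each polygon vertex has two zero barycentric coordinates, and the others are at least $c\epsilon/\delta$. So each polygon edge has length at least $c\epsilon$, and its line has distance at least $c\epsilon$ from the mean of the polygon's vertices. Triangulate every polygon from that mean. The triangles that meet $K_{r_2}$ have diameter at most $\delta$ and area at least $c\epsilon^2$.

*Flattening.* Let $X$ be the union of the triangles that meet $\xi(K_{r+1})$. It is connected, contains $\tilde{\mathcal Z}\cap K_{r+1}$, and lies in $K_{r_1}$. Add to $X$ the bounded components of $\tilde{\mathcal Z}\setminus X$. The result is a finite, simply connected complex $\Delta$.

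Each added point is encircled by a loop in $X$, and every loop in $X$ contracts in $\xi(K_{r_1})$. Hence $\Delta\subset K_{r_2}$, and $\Delta$ has $n\le Ch^N$ vertices.

By (F1) there is a simplicial isomorphism $\phi$ from $\Delta$ onto a complex in $\mathbb R^2$ whose triangles have diameter at most $3n$ and area at least $1/2$. In the path metrics,
$$\operatorname{Lip}(\phi)\le Cn\delta/\epsilon^2,\qquad\operatorname{Lip}(\phi^{-1})\le Cn\delta.$$
The product of these constants is at most $Ch^{4N}$.

*Extension.* The map $f=\xi_0\circ P$ takes $\partial Q$ into $\Delta$. If $j=1$, join its two values by a path in $\Delta$ of length at most $Cn\delta$. This extends $f$ to $Q$ with Lipschitz constant $Ch^N$. If $j\ge2$, path distance in $\partial Q$ is comparable to Euclidean distance, so $f$ is $CL$-Lipschitz into the path metric of $\Delta$. Applying (F2) to $\phi\circ f$ extends $f$ with constant $Ch^{4N}L$.

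Extend $P-f$ from $\partial Q$ to a map $e$ with $\|e\|\le8\delta$. Its Lipschitz constant is at most $C$ if $j=1$, and at most $CL$ otherwise. The residual of $f+e$ is at most $(3+8\kappa)\delta\le1/h$. Hence
$$P(b)=\Gamma(f(b)+e(b),b)$$
extends $P$ to $Q$ with values in $K_{r_2+2}$. By Lemma 2.1(c), its Lipschitz constant is at most $Ch^N$ if $j=1$, and at most $Ch^{4N}L$ otherwise. After $k$ stages we have the asserted bound. □

## 4. No solver does better than a power of $h$.

We construct smooth maps $B_n$ whose singular values lie in a fixed interval $[c,C]$ and whose second derivatives are at most $C\lambda^{-n}$, for some $\lambda<1$. In this section the constants depend on the construction, but never on $n$.

A fixed rescaling of $p$ makes $B_n$ satisfy Assumption 1.1 with a fixed $\kappa$ and $h=C\lambda^{-n}$. Since $\Lambda(N,k,\kappa,h)$ is at least one and is nondecreasing in $h$, a bound $\Lambda(B_n)\ge c\lambda^{-an}$ implies $\Lambda(N,k,\kappa,h)\ge ch^a$ for all $h\ge1$.

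Lower bounds persist if we add parameters on which $B$ does not depend, or replace $B$ by $(p,s)\mapsto(B(p),s)$. So it suffices to treat $N=k+1$ in section 4.1, and $(N,k)=(6,3)$ in section 4.2.

### 4.1. The exponent $k$ is sharp.

We build a gadget that prevents a solution map with a small Lipschitz constant from advancing along the solution curves. We then wind copies of it around a closed loop of data.

**THEOREM 4.1.** *Let $k\ge2$ and $0<\eta<1$. There are $\kappa$ and $c>0$ such that $\Lambda(k+1,k,\kappa,h)\ge ch^{k-\eta}$ for all $h\ge1$.*

*Proof.* Write $p=(y,t)\in\mathbb R^k\times\mathbb R$ and $\pi(y,t)=y$.

*The gadget.* For small $\lambda$, the ball $K_{1/4}$ contains $m\ge c(N)\lambda^{-N}$ disjoint closed balls of radius $3\lambda$. Fix $\lambda$ so small that $m\lambda\ge\lambda^{-(k-\eta)}$. We may assume that the centers $z_i=(y^{(i)},t_i)$ satisfy $t_1<\dots<t_m$. Choose $\mu\in(0,1)$ so that the intervals $[t_i-3\lambda\mu,\,t_i+3\lambda\mu]$ are disjoint.

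There is a diffeomorphism $\Phi$, supported in the interior of $K_1$, with
$$\Phi(z_i+\lambda(y,t))=(\lambda y,\ t_i+\lambda\mu t),\qquad(y,t)\in K_2.$$
To obtain it, flatten each ball vertically, and then slide it to the $t$-axis within its own horizontal slab. Both motions are flows of vector fields with smooth cutoffs.

Let $\psi$ be smooth, supported in the interior of $K_1$, and equal to $(i-1)/m$ on $\Phi(z_i+\lambda K_2)$. Choose $\delta_0\in(0,1]$ with $\delta_0\|\nabla\psi\|\le1/2$. For $0\le\delta\le\delta_0$,
$$S_\delta(y,t)=(y+\delta\psi(y,t)e_1,\ t)$$
is a diffeomorphism.

Define $\Phi_0^\delta=\mathrm{id}$ and $\Phi_{n+1}^\delta=S_\delta\circ\Phi\circ\Psi$. Here
$$\Psi(z_i+\lambda x)=z_i+\lambda\Phi_n^{\delta'}(x)\quad(x\in K_2),\qquad\delta'=\frac{\delta}{m\lambda},$$
and $\Psi$ is the identity elsewhere. These diffeomorphisms are all supported in $K_1$. If $x\in K_2$ and $\Phi_n^{\delta'}(x)=(y,t)$, then
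$$\Phi_{n+1}^\delta(z_i+\lambda x)=\Bigl(\tfrac{i-1}m\delta e_1+\lambda y,\ t_i+\lambda\mu t\Bigr). \tag{4.1}$$

Put $G_n^\delta=\pi\circ\Phi_n^\delta$. The factor $\mu$ does not appear in the first component of (4.1). So, by induction, every Jacobian of $G_n^\delta$ is a Jacobian of $\pi$ or of one of the maps $\pi\circ S_{\delta''}\circ\Phi$ with $0\le\delta''\le\delta_0$. These form a compact set of matrices of rank $k$. The same induction bounds the second derivatives of $G_n^\delta$ by $C\lambda^{-n}$.

*The gadget is a barrier.* Call a continuous function $u:[0,\delta]\to\mathbb R$ *$(n,\delta,L)$-tame* if the curve
$$s\mapsto(\Phi_n^\delta)^{-1}(se_1,u(s))$$
is $L$-Lipschitz on every interval on which $(se_1,u(s))\in K_2$. We claim that for such $u$,
$$L\delta<2(m\lambda)^n\ \text{ and }\ u(0)<-1\quad\Longrightarrow\quad u(\delta)<1. \tag{4.2}$$

For $n=0$, a passage of $u$ from $-1$ to $1$ takes place in $K_2$ and requires $L\delta\ge2$. To pass from $n$ to $n+1$, set
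$$u_i(s)=\frac{u\bigl(\frac{i-1}m\delta+\lambda s\bigr)-t_i}{\lambda\mu},\qquad0\le s\le\delta'.$$
By (4.1), $u_i$ is $(n,\delta',L)$-tame, and $L\delta'<2(m\lambda)^n$. The induction hypothesis gives
$$u\bigl(\tfrac{i-1}m\delta\bigr)<t_i-\lambda\mu\quad\Longrightarrow\quad u\bigl(\tfrac im\delta\bigr)<t_i+\lambda\mu.$$
The premise holds for $i=1$, and each conclusion implies the next premise. Hence $u(\delta)<t_m+\lambda\mu<1$, which proves (4.2).

*Closing the loop.* Fix $\delta=\delta_0$. For $(y,t)\in K_2$ and $j\in\mathbb Z$ define
$$\alpha(y)=\tfrac1{10}\Bigl((5+y_2)\cos\tfrac{2\pi y_1}\delta,\ (5+y_2)\sin\tfrac{2\pi y_1}\delta,\ y_3,\dots,y_k\Bigr),$$
$$A_j(y,t)=\Bigl(\alpha(y),\ \mu_0t-\frac{y_1}\delta-\frac j{\sqrt2}\Bigr).$$
The map $\alpha$ is a local diffeomorphism with values in $\mathcal D$.

If $A_j(y,t)=A_{j'}(y',t')$, then $y-y'=\ell\delta e_1$ for an integer $\ell$ with $|\ell|\le4/\delta$, and
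$$\mu_0(t-t')=\ell+(j-j')/\sqrt2.$$
For small $\mu_0\in(0,0.1]$ this forces $\ell=0$ and $j=j'$. So the $A_j$ are embeddings with disjoint images, and they are translates of one another.

Let $H_n=A_j\circ\Phi_n^\delta\circ A_j^{-1}$ on each $A_j(K_2)$, and let $H_n$ be the identity elsewhere. Put $B_n=\pi\circ H_n$. On $A_j(K_2)$ we have $B_n=\alpha\circ G_n^\delta\circ A_j^{-1}$, so $B_n$ has the required derivative bounds.

Let $P$ be an $L$-Lipschitz solution map for $B_n$, and write $H_n(P(b))=(b,\tau(b))$. The curve $b(s)=\alpha(se_1)$, $0\le s\le\delta$, is closed. Put $\tau_0=\tau(b(0))$ and
$$\tilde u_j(s)=\frac{\tau(b(s))+s/\delta+j/\sqrt2}{\mu_0}.$$
Whenever $(se_1,\tilde u_j(s))\in K_2$,
$$(\Phi_n^\delta)^{-1}(se_1,\tilde u_j(s))=A_j^{-1}(P(b(s))).$$
So $\tilde u_j$ is $(n,\delta,CL)$-tame. If $CL\delta<2(m\lambda)^n$, then (4.2) gives
$$\tau_0+\tfrac j{\sqrt2}<-\mu_0\ \Longrightarrow\ \tau_0+1+\tfrac j{\sqrt2}<\mu_0\ \Longrightarrow\ \tau_0+\tfrac{j+1}{\sqrt2}<-\mu_0.$$
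The first inequality holds for very negative $j$, and therefore for all $j$. This is impossible, so $L\ge c(m\lambda)^n\ge c\lambda^{-(k-\eta)n}$. □

### 4.2. Deficiency three.

In section 4.1 the gain per level is limited by the number of small balls that fit into a large one. In a three-dimensional solution manifold we can instead force a surface to cross one small solid torus many times.

Let $T\subset\mathbb R^3$ be a solid torus of revolution, identified with $S^1\times\mathbb D$, where $\mathbb D$ is the closed unit disc in $\mathbb C$. Let $W\subset\operatorname{int}T$ be a tubular neighborhood of the Whitehead curve. A *Whitehead embedding* is an orientation-preserving diffeomorphism of $T$ onto $W$. We use two facts from topology.

(F3) The core of $W$ is null-homotopic in $T$. The manifold $T\setminus\operatorname{int}W$ is the exterior of the Whitehead link, and its interior is hyperbolic of finite volume [17, section 3.3]. Hence both boundary tori are $\pi_1$-injective in it, and no essential loop on one is freely homotopic in it to a loop on the other.

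(F4) Let $U=[-1,1]\times T$, and let $\iota_0,\iota_1$ be orientation-preserving smooth embeddings of $U$ into a connected oriented $4$-manifold without boundary. Suppose that both cores are null-homotopic. Then there is a compactly supported diffeomorphism $\Phi$, isotopic to the identity, such that $\Phi\circ\iota_0$ equals $\iota_1$ or $\iota_1\circ(\mathrm{id}\times\vartheta)$. Here $\vartheta(\zeta,u)=(\zeta,\zeta u)$ is the twist of $T$.

To obtain (F4), note that homotopic circles in a $4$-manifold are isotopic by general position. A tubular neighborhood is determined up to isotopy by its framing. Two framings differ by an element of $\pi_1(SO(3))=\mathbb Z/2$, and $\vartheta$ represents the generator. The isotopy extension theorem then gives $\Phi$; see [11, Chapters 4 and 8].

For a smooth simple closed curve $\ell$ in the interior of a solid torus $T'$, let $\nu(\ell,T')$ be the minimum of $\#f^{-1}(\ell)$. The minimum is over smooth maps $f:(\mathbb D,\partial\mathbb D)\to(T',\partial T')$ that are transverse to $\ell$ and whose boundary loop is essential in $\partial T'$.

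Write $\mathbb T^j=\mathbb R^j/\mathbb Z^j$. Let $T_0\subset\mathbb T^3$ be the product of a small disc in $\mathbb T^2$ with $\mathbb T^1$.

**LEMMA 4.2.**

(a) *If $\ell\subset\operatorname{int}W$, then $\nu(\ell,T)\ge2\nu(\ell,W)$.*

(b) *Let $\ell\subset\operatorname{int}T_0$. If $f:\mathbb T^2\to\mathbb T^3$ is smooth, transverse to $\ell$, and homotopic to $\theta\mapsto(\theta,0)$, then $\#f^{-1}(\ell)\ge\nu(\ell,T_0)$.*

*Proof.* (a) Take a map $f$ as in the definition of $\nu(\ell,T)$, and make it transverse to $\partial W$ without changing it near $f^{-1}(\ell)$. Then $f^{-1}(\partial W)$ consists of finitely many circles.

Suppose that one circle is mapped to a loop that contracts in $\partial W$. Redefine $f$ on the disc it bounds by this contraction, and push the result off $\partial W$. This reduces the number of circles and adds no intersections with $\ell$. So we may assume that every circle is mapped to an essential loop in $\partial W$.

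By $\pi_1$-injectivity, an innermost disc cannot be mapped into the exterior of $W$. It is therefore mapped into $W$, and contains at least $\nu(\ell,W)$ points of $f^{-1}(\ell)$.

If there were no circles, the boundary loop of $f$ would contract in $T\setminus\operatorname{int}W$. If there were only one innermost disc, the circles would be nested. The outermost region would then be an annulus in $T\setminus\operatorname{int}W$ that joins essential loops on $\partial T$ and $\partial W$. Both cases contradict (F3), so there are at least two innermost discs.

(b) Make $f$ transverse to $\partial T_0$. The projection of $f$ to $\mathbb T^2$ induces the identity on $\pi_1$, and $T_0$ projects to a disc. So each circle of $f^{-1}(\partial T_0)$ bounds a disc in $\mathbb T^2$. Remove inessential circles as in (a). This does not change the induced map on $\pi_1$.

The projection still has degree one, so $f$ meets both the interior and the exterior of $T_0$, and a circle remains. The exterior of $T_0$ is a punctured torus times a circle, and $\partial T_0$ is $\pi_1$-injective in it. Hence an innermost disc is mapped into $T_0$ with essential boundary. □

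**THEOREM 4.3.** *For every $a$ there are $\kappa$ and $c>0$ such that $\Lambda(6,3,\kappa,h)\ge ch^a$ for all $h\ge1$.*

*Proof.* Write points of $\mathbb R^4$ as $(y,z)\in\mathbb R\times\mathbb R^3$. Fix a similarity
$$S(y,z)=(\lambda y,\ z_0+\lambda z)$$
that maps $U$ into a ball in the interior of $U$. The ratio $\lambda$ is an absolute constant. Choose an integer $q\ge1$ with
$$2^{q/2}\lambda\ge\lambda^{-a}. \tag{4.3}$$

*A function of four variables.* Let $\omega:T\to T$ be a composition of $q$ Whitehead embeddings. Then $\omega\circ\vartheta$ is also such a composition. After possibly making this replacement, (F4) gives a diffeomorphism $\Phi$, supported in the interior of $U$, with
$$\Phi(S(y,z))=(\lambda y,\omega(z)),\qquad(y,z)\in U.$$

Set $\Phi_0=\mathrm{id}$ and $\Phi_{n+1}=\Phi\circ S\circ\Phi_n\circ S^{-1}$. By induction, $\Phi_n(S^n(y,z))=(\lambda^ny,\omega^n(z))$ on $U$.

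Let $G_n$ be the $y$-component of $\Phi_n$. Then $G_{n+1}=\lambda G_n\circ S^{-1}$ on $S(U)$, and $G_{n+1}=G_1$ elsewhere. Therefore
$$c\le\|\nabla G_n\|\le C,\qquad\|\nabla^2G_n\|\le C\lambda^{-n}. \tag{4.4}$$
The integer $q$ affects $c$ and $C$, but not $\lambda$.

*A periodic version.* For small $\lambda_0$, the map $S_0(y,z)=(\lambda_0y,\ \lambda_0z\bmod\mathbb Z^3)$ embeds $U$ into a ball in $(-\frac12,\frac12)\times\mathbb T^3$. Let $\omega_0$ be a Whitehead embedding followed by an orientation-preserving diffeomorphism $T\to T_0$. After possibly twisting $\omega_0$, (F4) gives a diffeomorphism $\Theta$ of $\mathbb R\times\mathbb T^3$, supported in $|y|<\frac12$ and isotopic to the identity, with
$$\Theta(S_0(y,z))=(\lambda_0y,\omega_0(z)).$$

Put $\Psi_n=\Theta\circ(S_0\circ\Phi_n\circ S_0^{-1})$, where the second factor is extended by the identity. Then $\Psi_n$ induces the identity on $\pi_1$, and
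$$\Psi_n(S_0S^n(y,z))=(\lambda_0\lambda^ny,\ \omega_0\omega^n(z)),\qquad(y,z)\in U. \tag{4.5}$$
Its $y$-component $g_n$ satisfies bounds of the form (4.4), and $g_n=y$ for $|y|\ge\frac12$.

*The model.* Let $E$ be a smooth embedding of $[-1,1]\times\mathbb T^2$ into the interior of $\mathcal D\subset\mathbb R^3$. Define $B_n:\mathbb R^3\times\mathbb R^3\to\mathbb R^3$ by
$$B_n(E(y,\theta),z)=E\bigl(g_n(y,\,z+(\theta,0)),\ \theta\bigr),$$
and by $B_n(x,z)=x$ if $x$ is outside the image of $E$.

This map is smooth. In the coordinates $(y,z,\theta)$ its Jacobian is block triangular, with diagonal blocks $\nabla g_n^T$ and $I_2$ and a bounded off-diagonal block. So $B_n$ has the required derivative bounds.

*Counting intersections.* Let $P$ be an $L$-Lipschitz solution map. Then $P(E(0,\theta))=(E(y(\theta),\theta),z(\theta))$ for Lipschitz functions $y:\mathbb T^2\to\mathbb R$ and $z:\mathbb T^2\to\mathbb R^3$. The map
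$$X(\theta)=(y(\theta),\ z(\theta)+(\theta,0))\in\mathbb R\times\mathbb T^3$$
takes values in the compact smooth hypersurface $g_n=0$. Since $B_n$ is $C$-Lipschitz, we have $L\ge c$, so $X$ is $CL$-Lipschitz. After mollifying $X$ and projecting it back onto the hypersurface, we may assume that it is smooth. This preserves its homotopy class and at most doubles its Lipschitz constant.

Write $\Psi_n\circ X=(0,f)$. Then $f$ is homotopic to $\theta\mapsto(\theta,0)$. For $u\in\operatorname{int}\mathbb D$ put
$$\ell_u=\omega_0\omega^n(S^1\times\{u\}).$$
We have $\nu(S^1\times\{u\},T)\ge1$, because the complement of this circle in $T$ retracts onto $\partial T$. Lemma 4.2 therefore gives $\#f^{-1}(\ell_u)\ge2^{qn}$ whenever $f$ is transverse to $\ell_u$.

On the open set where $X(\theta)\in S_0S^n(\operatorname{int}U)$, let $\chi(\theta)$ be the $\mathbb D$-coordinate of $(S_0S^n)^{-1}X(\theta)$. Then $\|\chi'\|\le CL\lambda^{-n}$. By (4.5), $\chi^{-1}(u)=f^{-1}(\ell_u)$, and $f$ is transverse to $\ell_u$ when $u$ is a regular value of $\chi$. Sard's theorem and the area formula [7, 3.2.3] yield
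$$2^{qn}\operatorname{area}(\mathbb D)\le\int_{\mathbb D}\#\chi^{-1}(u)\,du=\int|\det\chi'|\le CL^2\lambda^{-2n}.$$
By (4.3), $L\ge c(2^{q/2}\lambda)^n\ge c\lambda^{-an}$. □

Theorems 3.2, 3.3, 3.4, 4.1, and 4.3, with the reductions at the start of this section, prove Theorem 1.1. By Lemma 2.2 the lower bounds also apply to inexact deterministic solvers with tolerance at most $1/(4\kappa h)$, however they regularize, truncate, or select columns.

## 5. An example: Truncated SVD and subset selection.

We close by showing that the Gauss–Newton flow does not attain the polynomial bounds of section 3, even with three parameters. Let
$$B(x,y,z)=\bigl(y+\varphi(x+z),\ z\bigr),\qquad\varphi(u)=\frac{1-\cos\gamma u}{\gamma}.$$
The singular values of $B'$ lie in $[\frac12,2]$, and $B'$ is $2\gamma$-Lipschitz. So the Kantorovich number of $\mathcal D$ is proportional to $\gamma$.

For the residual $R(p)=(B(p)-b,\,0)\in\mathbb R^3$, the Jacobian has rank two everywhere. The Gauss–Newton flow based on its rank-two truncated SVD, started at the origin, converges to $\Gamma(0,b)$. Along (2.1) the quantity $u=x+z$ satisfies
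$$\dot u=b_2+\frac{\varphi'(u)\,\bigl(b_1-\varphi'(u)b_2\bigr)}{1+\varphi'(u)^2},\qquad u(0)=0.$$
At $b=(1,0)$ we have $u\equiv0$, and $w=\partial u/\partial b_2$ solves $\dot w=1+\gamma w$ with $w(0)=0$. Therefore, on $\mathcal D$,
$$\operatorname{Lip}\Gamma(0,\cdot)\ge\frac{e^\gamma-1}{\sqrt2\,\gamma}.$$

Theorem 3.3 guarantees a solution map with Lipschitz constant $O(\gamma^2)$, and here subset selection does better still. The first column of $B'(0)$ vanishes, so subset selection at the origin freezes $x=0$. It returns
$$P(b)=\bigl(0,\ b_1-\varphi(b_2),\ b_2\bigr),$$
which is $2$-Lipschitz for every $\gamma$. In this example the advantage of subset selection advocated in [12] is exponential, although the numerical rank is well defined and every linearized problem is well conditioned.
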